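\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of the Validity of Two-Way Cluster-Robust Inference
for Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{HL}: the quantile
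regression estimator, studentized by a two-way cluster-robust sandwich, is
asymptotically standard normal uniformly over their Gaussian regimes. We measure
arrays in a norm built from the variance estimator. One second-moment bound in
this norm linearizes the estimator and also controls the effect of estimating
the scores. The proof uses no empirical process theory, treats all regimes at
once, and needs only part of the original assumptions. We also show by example
that their preliminary normality theorem, which is stated under fewer
assumptions, is false as printed, and we prove a corrected version.
\end{abstract}

\section{Introduction}

Quantile regression (QR), due to \citet{KB}, is often applied to data with two
indices, such as firm and market or state and year. Shocks attached to either
index make the observations in a row or column dependent, and standard errors
must allow for both. For this purpose \citet{HL}, henceforth HL, combine
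Powell's kernel estimator of the Jacobian with the two-way covariance estimator
of \citet{CGM}. Their main result, Theorem~3.2, states that the resulting
studentized estimator is asymptotically standard normal. It holds uniformly over
a class in which the effective sample size of a $G\times H$ array ranges from
$\min\{G,H\}$ to $GH$.

This paper proves that theorem in full by elementary moment calculations. The
only external tool beyond basic probability is the convexity lemma, which turns
pointwise convergence of convex functions into locally uniform convergence.

The difficulty is that the score is discontinuous and is evaluated at an estimate
whose rate depends on the regime. HL deal with this through three uniform
approximations. They linearize the estimator by stochastic equicontinuity and an
approximate first-order condition. They treat the Jacobian by symmetrization and
a Vapnik--Chervonenkis bound. They treat the score covariance by a grid argument,
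the inequalities of Bernstein and McDiarmid, and a third-order expansion of a
bivariate distribution function. Strong and weak clustering are handled
separately, and the covariance estimator based on the true scores is analyzed
through a lemma of \citet{Menzel}.

We avoid all of these steps. An estimated score can differ from the true score
only when the error is close to zero. The difference is therefore dominated by an
envelope that does not involve the estimate. The covariance estimator is a signed
sum of three sums of squares, and adding the three instead defines a monotone
norm. Lemma~\ref{lem:env} shows in a few lines that the envelope is negligible in
this norm, even at the fastest rate. The same norm bounds the variance of a sample
mean, so the same lemma gives the quadratic expansion of the objective. What
remains concerns the true scores. There, conditioning on the column shocks gives
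both the central limit theorem and the consistency of the covariance estimator.

The argument dispenses with HL's condition on exact fits, their bound on the
largest regressor, and all their conditions on joint densities. It also
identifies a condition that cannot simply be dropped. HL's main theorem assumes a
bounded error density given the cluster shocks. Their preliminary Theorem~2.1
does not, and Proposition~\ref{prop} is a counterexample to it. We prove its
conclusion when either this density bound holds or the effective sample size is
$o(\min\{G,H\}^2)$. The example shows that this $o$ cannot be replaced by $O$.

Several ingredients are borrowed. The convexity method is that of \citet{Pollard}
and \citet{HP}, applied with the identity of \citet{Knight}; HL use it to obtain
the rate. Bounding a difference of indicators by the indicator of a thin strip is
a classical device in QR covariance estimation; see \citet{Powell}, and
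\citet{PSS} for the sandwich under one-way clustering. The projection
decomposition and its limit theory for means are developed by \citet{Menzel} and
\citet{CS}. Multiway inference for moment estimators is studied by
\citet{DDG18,DDG25} and \citet{CC}. Closest in spirit among recent papers is
\citet{CR}, who use smoothness conditional on the cluster shocks, including a
conditional envelope bound, for general non-smooth M-estimators. Their analysis
rests on maximal inequalities and their inference on the bootstrap. Our
contribution is the observation that, for the QR sandwich, one envelope bound in
the right norm suffices in every regime.

Section~\ref{sec:model} sets out the model and the limit distribution.
Section~\ref{sec:crve} states the main theorem and the counterexample, and
Section~\ref{sec:conc} concludes. All proofs are in the Appendix. Our theorems
carry the same numbers as their counterparts in HL.

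\section{Two-Way Clustering in Quantile Regression}\label{sec:model}

\subsection{Model Setting}

We observe $(y_{gh},X_{gh})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and
$h\le H$. The dimension $d$ and the quantile $\tau\in(0,1)$ are fixed, and the
error $e_{gh}=y_{gh}-X_{gh}^\top\beta_0$ satisfies
$P(e_{gh}\le0\mid X_{gh})=\tau$. The estimator $\widehat\beta$ is any measurable
minimizer over a compact set $\Theta$ of
\[
\sum_{g,h}\rho_\tau(y_{gh}-X_{gh}^\top\beta),
\qquad \rho_\tau(u)=u(\tau-\one\{u\le0\}).
\]

\begin{assumption}[Two-way clustering]\label{as:ahk}
$(y_{gh},X_{gh})=\Gamma(U_g,V_h,W_{gh})$ for a measurable $\Gamma$, where all the
variables $U_g,V_h,W_{gh}$ are independent and uniform on $[0,1]$.
\end{assumption}

Limits are taken along an arbitrary sequence of triples $(G,H,\Gamma)$ with
$R:=\min\{G,H\}\to\infty$. The positive constants $c,C$ in the assumptions do not
change along the sequence, and we read the bounds in HL's assumptions in the same
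way. As in HL's proofs, a statement holds \emph{uniformly} if it holds along every
sequence satisfying the assumptions. For a normal limit this amounts, by
P\'olya's theorem, to convergence of the worst-case Kolmogorov distance to zero.

For an array $Z=(Z_{gh})$, write $\bar Z_{g\cdot}$, $\bar Z_{\cdot h}$ and
$\bar Z$ for its row, column and overall means. Inside expectations we drop the
indices of a generic cell. The score $\Psi_{gh}=X_{gh}(\tau-\one\{e_{gh}\le0\})$
has mean zero and is the sum of the four projections
\begin{align*}
\Psi^{(\I)}_g&=E(\Psi_{gh}\mid U_g),&
\Psi^{(\III)}_{gh}&=E(\Psi_{gh}\mid U_g,V_h)-\Psi^{(\I)}_g-\Psi^{(\II)}_h,\\
\Psi^{(\II)}_h&=E(\Psi_{gh}\mid V_h),&
\Psi^{(\IV)}_{gh}&=\Psi_{gh}-E(\Psi_{gh}\mid U_g,V_h).
\end{align*}
Projections of different types, or with different indices, are uncorrelated.

\subsection{Asymptotic Distribution}

Let $\sigma_j^2=\Var(\Psi^{(j)})$ and let $s_j$ be its first diagonal entry. The
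variance of the mean score and the effective sample size are
\begin{equation}\label{eq:omega}
\Omega=\Var(\bar\Psi)
=\frac{H\sigma_\I^2+G\sigma_\II^2+\sigma_\III^2+\sigma_\IV^2}{GH},
\qquad
r=\min\Bigl\{\frac G{s_\I},\frac H{s_\II},GH\Bigr\},
\end{equation}
with $1/0=\infty$. Let $f(\cdot\mid x)$ be the density of $e$ given $X=x$, and put
\[
D=E[f(0\mid X)XX^\top],\qquad \Sigma=D^{-1}\Omega D^{-1}.
\]

\begin{assumption}[Homogeneous order]\label{as:hom}
$\lambda_{\max}(\sigma_j^2)\le C\lambda_{\min}(\sigma_j^2)$ for
$j=\I,\dots,\IV$.
\end{assumption}

\begin{assumption}[Moments and smoothness]\label{as:mom}
(i) $E\|X\|^4\le C$, $E(\|X\|^2\mid U,V)\le C$, and
$\lambda_{\min}(EXX^\top)\ge c$.
(ii) $E\|\Psi^{(j)}\|^4\le Cs_j^2$ for $j=\I,\II$.
(iii) For every $x$, the function $f(\cdot\mid x)$ is bounded by $C$ and
$C$-Lipschitz, and $f(0\mid x)\ge c$.
(iv) $\Theta$ contains the ball of radius $c$ around $\beta_0$.
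\end{assumption}

\begin{assumption}[Gaussian regimes]\label{as:reg}
On every subsequence where $(Hs_\I,Gs_\II,s_\III,s_\IV)$ has a limit in
$[0,\infty]^4$, either $Hs_\I+Gs_\II\to\infty$, or else $s_\III\to0$ and
$\lim(Hs_\I+Gs_\II+s_\IV)>0$.
\end{assumption}

\begin{assumption}[Errors near zero]\label{as:loc}
At least one of the following holds: (a) given $(X,U,V)$, the error $e$ has a
density bounded by $C$ on $[-c,c]$; (b) $r=o(R^2)$.
\end{assumption}

Assumptions~\ref{as:ahk}, \ref{as:hom} and \ref{as:reg} are HL's Assumptions~1, 2
and 5. Assumption~\ref{as:mom} follows from their Assumption~3; for part (ii),
use
$E\|\Psi^{(j)}\|^4\le\lambda_{\max}(\sigma_j^2)^2E\|\sigma_j^{-1}\Psi^{(j)}\|^4$
when $\sigma_j^2\ne0$. Assumption~\ref{as:loc}(a) is their Assumption~6(i).

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:ahk}--\ref{as:loc}, uniformly,
$\sqrt r(\widehat\beta-\beta_0)=O_P(1)$ and
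\[
\Sigma^{-1/2}(\widehat\beta-\beta_0)\dto\mathcal N(0,\mathbf I_d).
\]
\end{theorem}

\section{Cluster-Robust Variance Estimator}\label{sec:crve}

HL estimate $\Sigma$ by
$\widehat\Sigma=\widehat D^{-1}\widehat\Omega\widehat D^{-1}$. Both factors are
computed from the residuals $\widehat e_{gh}=y_{gh}-X_{gh}^\top\widehat\beta$.

\subsection{Estimating $D$}

For a nonrandom bandwidth $\ell>0$, Powell's estimator is
\[
\widehat D=\frac1{2\ell GH}\sum_{g,h}
\one\{|\widehat e_{gh}|\le\ell\}X_{gh}X_{gh}^\top .
\]

\begin{assumption}[Bandwidth]\label{as:band}
$\ell\to0$ and $R^{1/2}\ell\to\infty$.
\end{assumption}

This is implied by HL's Assumption~6(iv), which asks for
$R^{1/2}\ell/\log R\to\infty$.

\begin{theorem}\label{thm:D}
Under Assumptions~\ref{as:ahk}--\ref{as:band}, uniformly, $\widehat D-D\pto0$.
\end{theorem}

HL also study the rate and limit law of $\widehat D$. Inference on $\beta_0$ needs
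neither, and we do not revisit them.

\subsection{Validity of the Sandwich}

Call two cells \emph{linked}, written $(g,h)\sim(g',h')$, if $g=g'$ or $h=h'$.
With $\widehat\Psi_{gh}=X_{gh}(\tau-\one\{\widehat e_{gh}\le0\})$, the three
components of HL's estimator add up to
\[
\widehat\Omega=\frac1{(GH)^2}\sum_{(g,h)\sim(g',h')}
\widehat\Psi_{gh}\widehat\Psi_{g'h'}^\top .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:ahk}--\ref{as:band}, uniformly, $\widehat D$ and
$\widehat\Omega$ are positive definite with probability tending to one, and
\[
\widehat\Sigma^{-1/2}(\widehat\beta-\beta_0)\dto\mathcal N(0,\mathbf I_d).
\]
\end{theorem}

HL's Assumptions~1--7 imply ours, so Theorem~\ref{thm:main} contains their
Theorem~3.2. Their Assumptions~4, 6(ii), 6(iii), 6(v) and 7 are not used. The
theorem also covers the projection of $\widehat\Omega$ onto the positive
semidefinite matrices, since that projection leaves a positive definite matrix
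unchanged.

The proof is organized around two objects. For a scalar array $Z$, put
\[
Q_1(Z)=\frac r{G^2}\sum_g\bar Z_{g\cdot}^2,\qquad
Q_2(Z)=\frac r{H^2}\sum_h\bar Z_{\cdot h}^2,\qquad
Q_3(Z)=\frac r{(GH)^2}\sum_{g,h}Z_{gh}^2,
\]
and $Q=Q_1+Q_2-Q_3$. Then $Q(Z)$ is $r(GH)^{-2}$ times the sum of
$Z_{gh}Z_{g'h'}$ over ordered linked pairs. In particular,
$r\gamma^\top\widehat\Omega\gamma=Q(\gamma^\top\widehat\Psi)$ for
$\gamma\in\mathbb R^d$. The first object is the norm
\[
\|Z\|_*=\{Q_1(Z)+Q_2(Z)+Q_3(Z)\}^{1/2}.
\]
It is monotone: if $|Z_{gh}|\le Z'_{gh}$ in every cell, then
$\|Z\|_*\le\|Z'\|_*$. For any two arrays, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|Q(Z+Z')-Q(Z)|\le2\|Z\|_*\|Z'\|_*+\|Z'\|_*^2 .
\end{equation}
The second object is the envelope
\[
B^M_{gh}=\|X_{gh}\|\,\one\{|e_{gh}|\le M\|X_{gh}\|/\sqrt r\}.
\]
It bounds the change in the score of cell $(g,h)$ when $\beta_0$ is replaced by
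any point within distance $M/\sqrt r$. The key estimate is $E\|B^M\|_*^2\to0$.

Assumption~\ref{as:loc} enters only through this estimate. HL's Theorem~2.1
asserts the normal limit in Theorem~\ref{thm:clt} with no such assumption. The
next result shows that this assertion is false.

\begin{proposition}[Failure of normality without Assumption~\ref{as:loc}]
\label{prop}
There is a fixed $\Gamma$ with $d=1$ that satisfies Assumptions~1--5 of HL and for
which, along a sequence with $G=H\to\infty$, we have $r=R^2$ and
\[
\liminf P\bigl(|\Sigma^{-1/2}(\widehat\beta-\beta_0)|>2\bigr)\ge\exp(-2)>0.13 .
\]
\end{proposition}

A standard normal limit would give a value below $0.05$. The example violates
HL's Assumption~6(i), so it does not contradict their main theorem. In a different
setting, panels with serial dependence, \citet[Appendix~G.2]{CW} also find that a
smooth marginal error density does not ensure a Gaussian limit.

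\section{Conclusion}\label{sec:conc}

The validity of two-way cluster-robust inference for quantile regression follows
from convexity, one envelope bound, and a fourth-moment calculation for the true
scores. The dependence regime affects the proof only through the scale $r$. When
$r$ is of order $\min\{G,H\}^2$, smoothness of the error density given the
regressors is no longer enough for normality, and a bound on the density given
the cluster shocks restores it.

\appendix

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

The lemmas cited below are proved in Appendix~\ref{app:lem}, without use of the
theorems. It suffices to show that every subsequence has a further subsequence on
which the theorems hold. By Lemma~\ref{lem:scale}, we may therefore assume in all
three proofs that
\begin{equation}\label{eq:sub}
D\to D_\infty,\qquad r\Omega\to\Omega_\infty,
\qquad\text{with $D_\infty$ and $\Omega_\infty$ positive definite.}
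\end{equation}
Then $r\Sigma\to\Sigma_\infty:=D_\infty^{-1}\Omega_\infty D_\infty^{-1}$. From now
on, constants may change from line to line and may depend on the fixed quantities
$M$, $t$ and $\gamma$.

We use the convexity lemma \citep{AG,Pollard}: if random convex functions on
$\mathbb R^d$ converge in probability at each point to a finite nonrandom
function, then they converge in probability uniformly on each compact set.

\begin{proof}
The vector $\widehat t=\sqrt r(\widehat\beta-\beta_0)$ minimizes, over
$\sqrt r(\Theta-\beta_0)$, the convex function
\[
L(t)=\frac r{GH}\sum_{g,h}
\{\rho_\tau(e_{gh}-X_{gh}^\top t/\sqrt r)-\rho_\tau(e_{gh})\}.
\]
Integrating the derivative of $\rho_\tau$ gives Knight's identity
$L(t)=-\sqrt r\,t^\top\bar\Psi+\sqrt r\,\bar Z(t)$, where
\[
Z_{gh}(t)=\sqrt r\int_0^{X_{gh}^\top t/\sqrt r}
(\one\{e_{gh}\le s\}-\one\{e_{gh}\le0\})\,ds .
\]
Fix $t$. Since $P(e\le s\mid X)-P(e\le0\mid X)$ is within $Cs^2$ of
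$sf(0\mid X)$,
\[
E[\sqrt r\,\bar Z(t)]=\tfrac12t^\top Dt+O(r^{-1/2}E\|X\|^3)
\to\tfrac12t^\top D_\infty t .
\]
Moreover $|Z_{gh}(t)|\le MB^M_{gh}$ with $M=\|t\|$. By Lemmas~\ref{lem:var}(b) and
\ref{lem:env},
\[
\Var(\sqrt r\,\bar Z(t))\le E\|Z(t)\|_*^2\le M^2E\|B^M\|_*^2\to0 .
\]
The convex functions $\sqrt r\,\bar Z(t)$ thus converge in probability to
$\frac12t^\top D_\infty t$ at each point, and hence uniformly on compact sets.

Let $t^*=D_\infty^{-1}\sqrt r\,\bar\Psi$. Lemma~\ref{lem:score} gives
$t^*\dto\mathcal N(0,\Sigma_\infty)$, so $t^*=O_P(1)$. For fixed $\delta>0$,
completing the square yields
\[
\sup_{\|t-t^*\|=\delta}
\bigl|L(t)-L(t^*)-\tfrac12(t-t^*)^\top D_\infty(t-t^*)\bigr|\pto0 .
\]
With probability tending to one, $L$ therefore exceeds $L(t^*)$ on this sphere,
and by convexity everywhere outside it. By Assumption~\ref{as:mom}(iv), $t^*$ is
feasible with probability tending to one. Hence $\widehat t-t^*\pto0$, and
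\begin{equation}\label{eq:clt}
\sqrt r(\widehat\beta-\beta_0)\dto\mathcal N(0,\Sigma_\infty).
\end{equation}
Multiplying by $(r\Sigma)^{-1/2}\to\Sigma_\infty^{-1/2}$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:D}}

\begin{proof}
Let $\mathcal A_M=\{\sqrt r\|\widehat\beta-\beta_0\|\le M\}$. By \eqref{eq:clt},
$\liminf P(\mathcal A_M)$ tends to one as $M\to\infty$. On $\mathcal A_M$,
\begin{equation}\label{eq:res}
|\widehat e_{gh}-e_{gh}|\le M\|X_{gh}\|/\sqrt r\qquad\text{for all }g,h.
\end{equation}
Define $\widetilde D$ like $\widehat D$, with $e_{gh}$ in place of
$\widehat e_{gh}$. On $\mathcal A_M$, the two kernel indicators in a cell can
differ only if $\bigl||e_{gh}|-\ell\bigr|\le M\|X_{gh}\|/\sqrt r$. Given $X_{gh}$,
this inequality has probability at most $C\|X_{gh}\|/\sqrt r$. As $r\ge cR$,
\[
E\bigl[\|\widehat D-\widetilde D\|\one_{\mathcal A_M}\bigr]
\le\frac{C\,E\|X\|^3}{\ell\sqrt r}\to0 .
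\]
Since $M$ is arbitrary, $\widehat D-\widetilde D\pto0$. The Lipschitz condition
gives $E\widetilde D=D+O(\ell)$. By Lemma~\ref{lem:var}(a), each entry of
$\widetilde D$ has variance at most
$E[\|X\|^4\one\{|e|\le\ell\}]/(2R\ell^2)\le C/(R\ell)\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a unit vector $\gamma$. On $\mathcal A_M$, \eqref{eq:res} gives
$|\gamma^\top(\widehat\Psi_{gh}-\Psi_{gh})|\le B^M_{gh}$ in every cell, and so
$\|\gamma^\top(\widehat\Psi-\Psi)\|_*\le\|B^M\|_*$. Since $M$ is arbitrary,
Lemma~\ref{lem:env} implies $\|\gamma^\top(\widehat\Psi-\Psi)\|_*\pto0$. By
\eqref{eq:cs} and Lemma~\ref{lem:score},
\[
r\gamma^\top\widehat\Omega\gamma=Q(\gamma^\top\widehat\Psi)
=Q(\gamma^\top\Psi)+o_P(1)\pto\gamma^\top\Omega_\infty\gamma .
\]
The matrices are symmetric, so $r\widehat\Omega\pto\Omega_\infty$.
Theorem~\ref{thm:D} gives $\widehat D\pto D_\infty$. Both limits are positive
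definite, and $r\widehat\Sigma\pto\Sigma_\infty$. The result follows from
\eqref{eq:clt} and Slutsky's lemma.
\end{proof}

\section{Technical Lemmas}\label{app:lem}

Assumptions~\ref{as:ahk}--\ref{as:loc} are in force. By Jensen's inequality, the
four projections have bounded fourth moments. Thus $s_j\le C$, and
\begin{equation}\label{eq:r}
cR\le r\le GH,\qquad rs_\I\le G,\qquad rs_\II\le H .
\end{equation}

\begin{lemma}[Scales]\label{lem:scale}
The eigenvalues of $D$ and $r\Omega$ are bounded, and eventually bounded away from
zero. Moreover $rs_\III/(GH)\to0$.
\end{lemma}

\begin{proof}
The claim for $D$ follows from Assumption~\ref{as:mom}(i) and (iii). Put
$m=GH/r=\max\{Hs_\I,Gs_\II,1\}$ and $T=Hs_\I+Gs_\II+s_\IV$. By \eqref{eq:omega}
and Assumption~\ref{as:hom}, the eigenvalues of $r\Omega$ are at most $C$ and at
least $cT/m\ge c\min\{T,1\}$. Either alternative in Assumption~\ref{as:reg} gives
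$\lim T>0$ and $s_\III/m\to0$. Since $[0,\infty]^4$ is compact, $\liminf T>0$ and
$s_\III/m\to0$ along the whole sequence.
\end{proof}

\begin{lemma}[Second moments]\label{lem:var}
Let $Z_{gh}=z(U_g,V_h,W_{gh})$ be scalar and square integrable. Then
\begin{itemize}
\item[(a)] $\Var(\bar Z)\le2EZ^2/R$;
\item[(b)] $r\Var(\bar Z)\le EQ(Z)\le E\|Z\|_*^2$, and the first inequality is an
equality if $EZ=0$;
\item[(c)] $\displaystyle E\|Z\|_*^2\le\frac rG E[E(Z\mid U)^2]
+\frac rH E[E(Z\mid V)^2]+\frac{3r}{GH}EZ^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Cells that are not linked are independent. There are at most $GH(G+H)$ ordered
linked pairs, and each has covariance $E[Z_{gh}Z_{g'h'}]-(EZ)^2\le EZ^2$. Summing
over these pairs gives (a) and (b). Given $U_g$, the entries of row $g$ are
i.i.d., so $E\bar Z_{g\cdot}^2\le E[E(Z\mid U)^2]+EZ^2/H$. The analogous bound for
columns and $EQ_3(Z)=rEZ^2/(GH)$ give (c).
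\end{proof}

\begin{lemma}[Envelope]\label{lem:env}
For each fixed $M$, $E\|B^M\|_*^2\to0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var}(c) to $B=B^M$. Since $f$ is bounded,
$EB^2\le Cr^{-1/2}E\|X\|^3$. The third term is therefore
$O(\sqrt r/(GH))=o(1)$.

Under Assumption~\ref{as:loc}(a), $P(|e|\le s\mid X,U,V)\le Cs$ for all $s\ge0$;
for $s>c$ this only requires $C\ge1/c$. Hence
\[
E(B\mid U,V)\le Cr^{-1/2}E(\|X\|^2\mid U,V)\le Cr^{-1/2},
\]
and the first two terms are $O(1/R)$. Under Assumption~\ref{as:loc}(b), Jensen's
inequality bounds each of them by $rEB^2/R=O(\sqrt r/R)=o(1)$.
\end{proof}

\begin{lemma}[True scores]\label{lem:score}
Under \eqref{eq:sub}, $\sqrt r\,\bar\Psi\dto\mathcal N(0,\Omega_\infty)$. For each
$\gamma\in\mathbb R^d$, also $\|\gamma^\top\Psi\|_*=O_P(1)$ and
$Q(\gamma^\top\Psi)\pto\gamma^\top\Omega_\infty\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: Removing the interaction.}
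Put $S=\gamma^\top\Psi$ and $\omega=\gamma^\top\Omega_\infty\gamma$. Let $a_g$,
$b_h$ and $w_{gh}$ be the projections of $S$ of types I, II and IV, and let
$Y_{gh}=a_g+b_h+w_{gh}$. The array $S-Y=\gamma^\top\Psi^{(\III)}$ has mean zero
given $U$, and also given $V$. Lemma~\ref{lem:var}(c), \eqref{eq:r} and
Lemma~\ref{lem:scale} give
\[
E\|S\|_*^2\le C,\qquad E\|S-Y\|_*^2\le Crs_\III/(GH)\to0 .
\]
By \eqref{eq:cs}, $Q(S)-Q(Y)\pto0$. By Lemma~\ref{lem:var}(b),
$rE(\bar S-\bar Y)^2\to0$, and therefore
\begin{equation}\label{eq:mean}
EQ(Y)=rE\bar Y^2\to\omega .
\end{equation}
It remains to prove $Q(Y)\pto\omega$ and
$E\exp(\mathrm i\sqrt r\,\bar Y)\to\exp(-\omega/2)$. As $\gamma$ is arbitrary, the
latter gives the normal limit by L\'evy's continuity theorem.

\medskip\noindent
\emph{Step 2: Conditioning on the columns.}
Let $\mathcal V=(V_1,\dots,V_H)$ and
\[
\xi_g=\sqrt{r/G}\,(a_g+\bar w_{g\cdot}),\qquad
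\eta_h=\sqrt{r/H}\,b_h,\qquad \zeta=H^{-1/2}\sum_h\eta_h .
\]
Then
\begin{equation}\label{eq:rows}
\sqrt r\,\bar Y=\zeta+\frac1{\sqrt G}\sum_g\xi_g,\qquad
Q_1(Y)=\frac1G\sum_g\Bigl(\xi_g+\frac\zeta{\sqrt G}\Bigr)^2 .
\end{equation}
Given $U_g$, the variables $w_{g1},\dots,w_{gH}$ are i.i.d.\ and centered, so
$E\bar w_{g\cdot}^4\le3Ew^4/H^2$. With Assumption~\ref{as:mom}(ii) and
\eqref{eq:r}, this shows that $E\xi_g^4$, $E\eta_h^4$ and $E\zeta^2=E\eta_h^2$ are
bounded.

Given $\mathcal V$, the $\xi_g$ are i.i.d.\ and centered. Given
$(U_g,\mathcal V)$, the $w_{gh}$ in row $g$ are independent and centered. The
cross terms in $\xi_g^2$ thus have conditional mean zero, and
\[
v:=E(\xi_g^2\mid\mathcal V)
=\frac rG Ea^2+\frac r{GH}\cdot\frac1H\sum_hE(w_{1h}^2\mid V_h).
\]
The last sum has i.i.d.\ terms with bounded variance. Hence
\begin{equation}\label{eq:lln}
\Var(v)\le\frac CH,\qquad
E\Bigl(\frac1G\sum_g\xi_g^2-v\Bigr)^2\le\frac{E\xi_1^4}G\le\frac CG .
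\end{equation}

\medskip\noindent
\emph{Step 3: The quadratic form.}
Expand the square in \eqref{eq:rows}. The terms containing $\zeta$ are
$O(G^{-1/2})$ in $L^1$. By \eqref{eq:lln}, $Q_1(Y)-Ev\to0$ in $L^1$, and
consequently $Q_1(Y)-EQ_1(Y)\to0$ in $L^1$. Exchanging rows and columns gives the
same for $Q_2$. Lemma~\ref{lem:var}(a), applied to $Y_{gh}^2$, gives
$\Var(Q_3(Y))\le C/R$. Thus $Q(Y)-EQ(Y)\pto0$, and \eqref{eq:mean} yields
$Q(Y)\pto\omega$.

\medskip\noindent
\emph{Step 4: The normal limit.}
For centered i.i.d.\ variables $x_1,\dots,x_n$ we have the Lyapunov bound
\[
\Bigl|E\exp\Bigl(\frac{\mathrm i}{\sqrt n}\sum_kx_k\Bigr)
-\exp(-Ex_1^2/2)\Bigr|\le\frac{E|x_1|^3}{\sqrt n}.
\]
Indeed, by Taylor's formula, each of the $n$ factors is within
$(1+\sqrt{8/\pi})E|x_1|^3/(6n^{3/2})$ of its Gaussian counterpart. Apply the bound
to the $\xi_g$ given $\mathcal V$, then use $\Var(v)\to0$, and then apply the
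bound to the $\eta_h$:
\begin{align*}
E\exp(\mathrm i\sqrt r\,\bar Y)
&=E\exp(\mathrm i\zeta-v/2)+o(1)\\
&=\exp(-Ev/2)\,E\exp(\mathrm i\zeta)+o(1)
=\exp\{-(Ev+E\zeta^2)/2\}+o(1).
\end{align*}
Finally, $Ev+E\zeta^2=rE\bar Y^2\to\omega$ by \eqref{eq:rows} and \eqref{eq:mean}.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

\paragraph{Step 1: The design.}
Take $X_{gh}=1$, $\tau=1/2$, $\beta_0=0$ and $\Theta=[-1,1]$. Partition $(0,1]$
into the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$. Use $W_{gh}$ to generate a fair
sign $\epsilon_{gh}$ and, independently, a point $A_{gh}$ uniform on the interval
that contains $U_g$. With $\Phi$ and $\phi$ the standard normal distribution
function and density, set
\[
y_{gh}=e_{gh}=\epsilon_{gh}\,\Phi^{-1}\Bigl(\frac{1+A_{gh}}2\Bigr).
\]
The row shock thus fixes the order of magnitude of the errors and has no effect on
their signs.

\paragraph{Step 2: The assumptions.}
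HL's Assumption~1 holds by construction, and their Assumption~2 holds because
$d=1$. Unconditionally $A_{gh}$ is uniform on $(0,1)$, so $e_{gh}$ is standard
normal. The score is $\Psi_{gh}=\epsilon_{gh}/2$. Hence $s_\I=s_\II=s_\III=0$,
$s_\IV=1/4$ and $r=GH$, and their Assumptions~3 and 5(ii) hold. Their Assumption~4
asks that the number of zero residuals be $o_P((GH)^{1-1/q}r^{-1/2})$, where
$q\ge5$. This scale diverges. The observations are almost surely distinct, so at
most one residual is zero, and that assumption holds too.

\paragraph{Step 3: The tail probability.}
Let $G=H=n=2^k+1$ with $k\ge2$, so that $\Sigma^{-1/2}=2\phi(0)n>2$. As $n^2$ is
odd, the sample median is one of the observations, and $\widehat\beta$ is this
median truncated to $[-1,1]$. The event $\{\min_gU_g>2^{1-k}\}$ has probability
$(1-2^{1-k})^n\to\exp(-2)$. On this event every $A_{gh}$ exceeds $2^{1-k}$. Since
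$A_{gh}=2\Phi(|e_{gh}|)-1\le2\phi(0)|e_{gh}|$, it follows that
\[
\Sigma^{-1/2}|e_{gh}|\ge nA_{gh}>2\qquad\text{for all }g,h.
\]
Therefore $\Sigma^{-1/2}|\widehat\beta|>2$ on this event, whether or not the
truncation binds. \qed

\medskip
The step of HL's argument that fails here is their equicontinuity lemma for the
score. It scales the row projection at $\beta\ne\beta_0$ by the standard deviation
of the row projection at $\beta_0$. In this design the former is nonzero while the
latter vanishes.

\end{document}
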